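\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hb}{\mathbb{H}}

\begin{document}

\title{\bf An Exact Criterion for the Correspondence Theorem of Joint Metric Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The metric distribution function (MDF) serves as a distribution function for random objects in a product of metric spaces. Its use rests on a correspondence theorem, which Wang et al.\ proved for directionally limited metrics and, in product spaces, for a restricted class of laws. We strengthen the conclusion of this theorem and give a necessary and sufficient condition for the stronger statement. Call a sequence unanimous if every term finds the other terms closer the later they come. Let the factors have $\sigma$-finite de Groot dimension, as all directionally limited and all doubling spaces do. We prove that an almost everywhere inequality between joint MDFs forces arbitrary laws to coincide if and only if all factors, with at most one exception, are countable unions of sets whose unanimous sequences have bounded length. Thus one factor may be any doubling space. Two such factors are too many: on the product of two Heisenberg groups, even equality of the joint MDFs does not identify the law. Finally, a Polish space can be paired with the real line under every bi-Lipschitz equivalent metric if and only if it is a countable union of doubling sets.
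\end{abstract}

\section{Introduction}

A study often records several objects of different kinds for each subject, such as a shape, a covariance matrix and a few real covariates. Each object lives in its own metric space, and the observation lives in the product. For such data, \citet{wang} introduced the metric distribution function (MDF). Its value $F_\mu(u,v)$ is the probability that an observation is at least as close to $u$ as $v$ is, in every coordinate.

Tests based on the MDF are justified by a correspondence theorem: if $F_\mu=F_\nu$ almost everywhere for $\mu\otimes\mu$, then $\mu=\nu$. \citet{wang} prove this for one directionally limited space (their Theorem 1). For a product of such spaces (their Theorem 2), they also assume that $\mu$ is a mixture of a discrete law and a law whose distance vectors have continuous densities. The ball covariance of \citet{pan} relies on a statement of the same kind.

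For one space, the problem is close to the classical question of whether balls determine measures \citep{christensen}. They do in separable Banach spaces \citep{preisstiser} and in spaces of strong negative type \citep{dubey}, but not in every compact space \citep{davies}. \citet{vandelft} gives a recent account with structural characterizations. In these results all radii are available. In a product, the MDF sees only the radius vectors produced by pairs of observations, and these may be mutually incomparable. The same difficulty makes Hoeffding's independence measure vanish for some dependent laws \citep{yanagimoto}. \citet{chen} obtain identification for doubling measures from joint distance profiles, which use all radii. For the observed radii, their characterization of independence assumes that the product of the marginals is absolutely continuous with respect to the joint law.

In this paper we find the geometric obstruction that is specific to products. It is a long sequence of points which all rank one another in the same order. We prove the following.
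\begin{enumerate}
\item If this obstruction occurs in at most one factor, and the factors satisfy a packing condition weaker than both doubling and directional limitedness, then the correspondence theorem holds for all laws. The inequality $F_\mu\le F_\nu$ near the diagonal already suffices (Theorem~\ref{main}).
\item If it occurs in two factors, that conclusion always fails. The criterion is therefore exact (Theorem~\ref{exact}).
\item The original form of the theorem, with equality of the MDFs, fails on the product of two Heisenberg groups (Theorem~\ref{heis}).
\item Among all Polish spaces, those that can serve as the exceptional factor under every bi-Lipschitz equivalent metric are exactly the countable unions of doubling sets (Theorem~\ref{dist} and Corollary~\ref{robust}).
\end{enumerate}

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:theory} states the results. Section~\ref{sec:stat} gives their consequences for testing, and Section~\ref{sec:concl} concludes. The proofs are in the Supplementary Material that follows.

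\section{The joint MDF}\label{sec:not}

\subsection{Notations}
Let $(\M_k,d_k)$, $k=1,\dots,K$, be Polish spaces, by which we mean complete separable metric spaces. Put $\M=\prod_k\M_k$ and $D(u,v)=\max_k d_k(u_k,v_k)$. Closed balls are written $\bar B(u,r)$, and all measures are Borel. For a property of sets, the prefix ``$\sigma$-'' denotes a countable union of sets with that property. A set $A$ is \emph{doubling} if there is $L$ such that, for every $r>0$, a ball of radius $2r$ centred in $A$ contains at most $L$ points of $A$ with mutual distances greater than $r$.

\subsection{Two forms of correspondence}
For $u,v\in\M$, the joint ball and the MDF of a finite measure $\mu$ are
\[
R(u,v)=\prod_{k=1}^K\bar B\bigl(u_k,d_k(u_k,v_k)\bigr),\qquad F_\mu(u,v)=\mu\bigl(R(u,v)\bigr).
\]

\begin{definition}
The product $\M$ has the \emph{correspondence property} if, for all probability measures $\mu$ and $\nu$, the relation $F_\mu=F_\nu$ $(\mu\otimes\mu)$-a.e.\ implies $\mu=\nu$. It has the \emph{order correspondence property} if $F_\mu\le F_\nu$ $(\mu\otimes\mu)$-a.e.\ already implies $\mu=\nu$.
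\end{definition}

The second property implies the first. It is the analogue for the MDF of the positivity principle for balls \citep{christensen}.

\section{Theoretical analysis of the joint MDF}\label{sec:theory}

\subsection{Reconstruction theorems}

\begin{definition}
A subset $A$ of a metric space is \emph{thin} if there are $L$ and $r_0>0$ such that no closed ball of radius $r\le r_0$, centred anywhere in the space, contains $L$ points of $A$ with mutual distances greater than $r$.
\end{definition}

This is finite de Groot dimension at small scales \citep{assouad}, also called the equal radius Besicovitch intersection property \citep{aldaz}. The second condition depends only on how distances are ordered.

\begin{definition}
A sequence $x_1,\dots,x_n$ is \emph{unanimous} if
\[
d(x_i,x_j)>d(x_i,x_l)>d(x_j,x_l)\qquad\text{for all } i<j<l.
\]
Equivalently, $j\mapsto d(x_i,x_j)$ is strictly decreasing on $\{j:j\ne i\}$ for every $i$. A set is \emph{discordant} if the unanimous sequences in it have bounded length.
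\end{definition}

Both properties pass to subsets. They also pass to closures, because the strict inequalities survive small movements of the points; for thinness one enlarges $r$ slightly and halves $r_0$. We now give some examples.

First, every doubling set is thin. This covers Carnot groups, Ahlfors regular fractals, and every metric on $\mathbb R^q$ that is bi-Lipschitz equivalent to a norm.

Second, a \emph{Besicovitch family} is a family of closed balls with a common point, none of which contains the centre of another. Suppose that the Besicovitch families with centres in $A$ and small radii have bounded cardinality, that is, $A$ has finite Nagata dimension at small scales \citep{preiss,assouad}. Then $A$ is thin. A unanimous sequence gives the Besicovitch family $\bar B(x_i,d(x_i,x_n))$, $i<n$. Hence the subsets of $A$ of small diameter are discordant, and by separability $A$ is $\sigma$-discordant.

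Third, let the metric be directionally $(\xi,\eta,\zeta)$-limited at $A$. By \citet[2.8.14]{federer}, a family of closed balls centred in $A$, with radii below a fixed number smaller than $\xi/2$, has $2\zeta+1$ disjoint subfamilies that together cover all its centres. A Besicovitch family of this kind therefore has at most $2\zeta+1$ members. So $A$ is thin and $\sigma$-discordant. In particular, finite-dimensional normed spaces and Riemannian manifolds are $\sigma$-thin and $\sigma$-discordant.

\begin{theorem}[The order correspondence theorem of joint MDF]\label{main}
Let $\mu$ and $\nu$ be finite measures on $\M$. Suppose that every marginal of $\mu$ is concentrated on a $\sigma$-thin set, and that all but at most one of them are also concentrated on $\sigma$-discordant sets. If $F_\mu\le F_\nu$ holds $(\mu\otimes\mu)$-a.e.\ on some neighbourhood of the diagonal of $\M\times\M$, then $\mu\le\nu$. In particular, $\mu=\nu$ when both are probability measures.
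\end{theorem}

Nothing is assumed about $\nu$, and $\mu$ may have atoms, ties and a singular part. By the third example, Theorem~\ref{main} contains Theorems 1 and 2 and Corollaries 1 and 2 of \citet{wang}. It also allows one factor in which the Besicovitch covering theorem fails. The next theorem shows that its condition on unanimous sequences is necessary.

\begin{theorem}[The exact criterion]\label{exact}
Let $\M_1,\dots,\M_K$ be $\sigma$-thin. Then $\M$ has the order correspondence property if and only if at most one factor fails to be $\sigma$-discordant. The ``only if'' part holds for arbitrary Polish factors.
\end{theorem}

\begin{remark}
By \citet{preiss}, $\sigma$-finite Nagata dimension characterizes the differentiation of measures. It is not the right condition here, even for powers of one space. Let $n_m=2^{m+2}$, $a_0=1$ and $a_{m+1}=2^{-n_m}a_m$. For two points of $\prod_{m\ge0}\{1,\dots,n_m\}$ that first differ in place $m$, with letters $i<j$, set $d=a_m(2^{-i}-2^{-n_m}1\{j=n_m\})$. This metric is within a factor 2 of an ultrametric in which every ball is the union of two balls of at most half the diameter, so it is doubling. Any four points contain an isosceles triangle, so it is discordant. Yet every open set contains Besicovitch families of size $n_m-1$ for all large $m$, with a common point whose $m$th letter is $n_m$. By Baire's theorem, the Nagata dimension is not $\sigma$-finite.
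\end{remark}

\subsection{Sharpness when the MDFs are equal}

Let $\Hb=\mathbb C\times\mathbb R$ be the Heisenberg group, with product
\[
(z,t)(z',t')=(z+z',\,t+t'+2\operatorname{Im}(z\bar z'))
\]
and the Kor\'anyi metric $d(u,v)=\|u^{-1}v\|$, where $\|(z,t)\|=(|z|^4+t^2)^{1/4}$. It is doubling. By Theorem~\ref{main}, the correspondence property holds on $\Hb\times\mathbb R^q$. It also holds on $(\Hb\times\Hb,D)$ regarded as a single metric space.

\begin{theorem}[Failure for two doubling factors]\label{heis}
On $\M_1\times\M_2=\Hb\times\Hb$ there are a nonatomic law $\mu$ and a discrete law $\nu$ with $F_\mu=F_\nu$ $(\mu\otimes\mu)$-a.e.
\end{theorem}

One might hope to repair this by sampling the pairs from both laws. We say that the MDF is \emph{blind} on a product if there are mutually singular laws $\mu$ and $\nu$ such that $F_\mu(u,v)=F_\nu(u,v)$ for all $u,v\in\operatorname{supp}\mu\cup\operatorname{supp}\nu$. An \emph{$\varepsilon$-distortion} of a metric $d$ is a metric $d'$ with $d/(1+\varepsilon)\le d'\le d$.

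\begin{theorem}[Failure after a small distortion]\label{dist}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\M_1$ is not $\sigma$-doubling, then for some $\varepsilon$-distortion of $d_1$ the MDF is blind on $\M_1\times\mathbb R$, where $\mathbb R$ has its usual metric.
\item[(b)] If $\M_1$ and $\M_2$ are uncountable, then for some $\varepsilon$-distortions of $d_1$ and $d_2$ the MDF is blind on $\M_1\times\M_2$.
\end{enumerate}
\end{theorem}

Doubling is a bi-Lipschitz invariant. So Theorems~\ref{main} and \ref{dist}(a) give a characterization that needs no standing assumption on the space, and in which the different forms of correspondence agree.

\begin{corollary}\label{robust}
For a Polish space $(\M_1,d_1)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\M_1$ is $\sigma$-doubling.
\item[(ii)] Under every metric bi-Lipschitz equivalent to $d_1$, the product of $\M_1$ with any finite number of directionally limited Polish spaces has the order correspondence property.
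\item[(iii)] Under every metric bi-Lipschitz equivalent to $d_1$, the product $\M_1\times\mathbb R$ has the correspondence property.
\item[(iv)] For some $\varepsilon>0$, no $\varepsilon$-distortion of $d_1$ makes the MDF blind on $\M_1\times\mathbb R$.
\end{enumerate}
\end{corollary}

\begin{remark}
A growth condition on metric entropy cannot replace doubling. Give $\prod_{m\ge1}\{1,\dots,m\}$ the ultrametric that equals $a_m$ when the first difference is in place $m$. If $a_m\downarrow0$ quickly, the covering numbers tend to infinity as slowly as we please. No nonempty open subset is doubling, so by Baire's theorem the space is not $\sigma$-doubling, and Theorem~\ref{dist}(a) applies.
\end{remark}

\section{MDF based statistical methods}\label{sec:stat}

For a bounded Borel weight $w\ge0$ that is positive on a neighbourhood of the diagonal, put
\[
T_w(\mu,\nu)=\iint w(u,v)\,\{F_\mu(u,v)-F_\nu(u,v)\}_+^2\,d\mu(u)\,d\mu(v).
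\]
Let $\mu_1,\dots,\mu_K$ be the marginals of $\mu$. The MDF of their product is $\prod_kF_{\mu_k}(u_k,v_k)$. The metric association of \citet{wang} is
\[
\mathrm{MA}(\mu)=\iint\Bigl\{F_\mu(u,v)-\prod_kF_{\mu_k}(u_k,v_k)\Bigr\}^2d\mu(u)\,d\mu(v),
\]
which for $K=2$ is the squared ball covariance. Theorem~\ref{main} immediately gives the following.

\begin{proposition}
Let the law $\mu$ satisfy the conditions on marginals in Theorem~\ref{main}.
\begin{enumerate}
\item[(a)] (Homogeneity.) For every law $\nu$, we have $T_w(\mu,\nu)=0$ if and only if $\mu=\nu$.
\item[(b)] (Mutual independence.) Each of $\mathrm{MA}(\mu)=0$ and $T_w(\mu,\otimes_k\mu_k)=0$ is equivalent to $\mu=\otimes_k\mu_k$.
\end{enumerate}
\end{proposition}

Thus any dependence produces an excess of mass in arbitrarily small joint balls. The plug-in estimator of $\mathrm{MA}$ is a V-statistic with a bounded kernel, so it converges almost surely to $\mathrm{MA}(\mu)$. Its limit is positive under every such alternative.

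\section{Conclusion and Discussion}\label{sec:concl}

Directional limitedness does two jobs in the correspondence theorem. It bounds the overlap of balls of one radius, and it prevents different coordinates from ranking the observations in opposite orders. Thinness is enough for the first. For the second, discordance of all factors but one is exactly what is needed.

The converse in Theorem~\ref{exact} concerns the order form of the theorem. For the equality form, we have proved failure for $\Hb\times\Hb$ and after small distortions. We do not claim failure for every fixed pair of metrics with long unanimous sequences. We also do not know whether the MDF is blind on $\Hb\times\Hb$ with its original metrics.

\appendix
\section*{Supplementary Material: technical proofs}

\section{Proof of Theorem~\ref{main}}

In the two lemmas, $A=\prod_kA_k$, where every $A_k$ is thin and all but at most one are discordant. Then $A$ is thin for $D$. Indeed, given points of $A$ in a $D$-ball of radius $r$ with mutual distances above $r$, colour each pair by a coordinate in which its distance exceeds $r$, and apply Ramsey's theorem. (This argument is used for Besicovitch families by \citet{ledonne}.) Fix $L$ and $r_0$ that serve for $A$ and for all $A_k$.

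\begin{lemma}\label{ramsey}
There is an integer $n$ with the following property. If $r\le r_0$ and $n$ points of $A$, with repetitions allowed, lie in a $D$-ball of radius $r$, then three of them, $u,v,x$, with different indices, satisfy $D(u,v)\le r$ and $x\in R(u,v)$.
\end{lemma}

\begin{proof}
Take $N\ge L+4$ larger than the length of any unanimous sequence in the discordant factors. No $L$ of the points have mutual distances above $r$. For large $n$, Ramsey's theorem for pairs, and then for triples, therefore gives a subsequence $x^1,\dots,x^N$ with two properties. All its $D$-distances are at most $r$. Also, writing $d_{ij}=d_k(x^i_k,x^j_k)$, for each $k$ the pattern of equalities and inequalities among
\[
a=d_{ij},\qquad b=d_{il},\qquad c=d_{jl}
\]
is the same for all $i<j<l$.

We claim that for each $k$ one of the following holds:
\begin{equation}\label{types}
b\ge\max(a,c),\qquad a>b>c,\qquad c>b>a.
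\end{equation}
Suppose that $b<\max(a,c)$. Reversing the sequence exchanges $a$ and $c$, so assume $a\ge c$. Then $a>b$. If $a=c$, then $d_{23}=d_{12}=d_{24}$, which contradicts $a>b$ for the triple $(2,3,4)$. Hence $a>c$. Suppose that $c\ge b$, and put $s=d_{N-1,N}\le r_0$. Then $d_{iN}\le s$ for all $i<N$, whereas
\[
d_{ij}>d_{j,N-1}>d_{N-1,N}=s\qquad\text{for } i<j\le N-2.
\]
This contradicts the thinness of $A_k$. So $a>b>c$, and the claim is proved.

The last two patterns in \eqref{types} make the sequence or its reverse unanimous. They can therefore occur in at most one coordinate. The first pattern is invariant under reversal. After reversing the sequence if necessary, we thus have $c\le b$ in every coordinate. This says that $x^2\in R(x^3,x^1)$.
\end{proof}

\begin{lemma}\label{pack}
Let $\lambda$ be a nonzero finite measure with compact support $E\subset A$, and let $0<r\le r_0$. There is a finite measure $\pi\ll\lambda\otimes\lambda$ on $\{(u,v)\in E^2:D(u,v)\le r\}$ such that
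\[
\int\lambda(R(u,v))\,d\pi\ge n^{-3}\lambda(E),\qquad
\pi\{(u,v):y\in R(u,v)\}\le4L^2\quad\text{for all }y\in\M.
\]
\end{lemma}

\begin{proof}
For $y\in\M$ let $B_y=\{x\in E:D(x,y)\le r\}$ and $\omega(y)=\lambda(B_y)$. By compactness, $\inf_E\omega>0$. Define $d\rho=d\lambda/\omega$, and let $\pi$ be the restriction of $\rho\otimes\rho$ to $\{D\le r\}$.

We first show that $\rho(B_y)\le2L$ for all $y$, by the usual argument for averaging operators \citep{assouad,aldaz}. Put $U_1=B_y$. As long as $U_i$ is nonempty, choose $z_i\in U_i$ with $\omega(z_i)\le2\inf_{U_i}\omega$, and put $U_{i+1}=U_i\setminus B_{z_i}$. Then $\rho(U_i\cap B_{z_i})\le2$. The $z_i$ lie in $B_y$ and have mutual distances above $r$, so there are fewer than $L$ of them. This proves the bound.

If $D(u,v)\le r$ and $y\in R(u,v)$, then $u\in B_y$. Hence
\[
\pi\{(u,v):y\in R(u,v)\}\le\int_{B_y}\rho(B_u)\,d\rho(u)\le4L^2.
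\]

Now let $\Gamma=\{(u,v,x)\in E^3:D(u,v)\le r,\ x\in R(u,v)\}$, a closed set. For $y\in E$, apply Lemma~\ref{ramsey} to $n$ independent draws from the normalized restriction of $\rho$ to $B_y$. A union bound gives
\[
\rho^{\otimes3}(\Gamma\cap B_y^3)\ge n^{-3}\rho(B_y)^3 .
\]
Integrate this against $d\lambda(y)$. Since $\int\rho(B_y)\,d\lambda(y)=\int\omega\,d\rho=\lambda(E)$, Jensen's inequality bounds the right side below by $n^{-3}\lambda(E)$. The left side becomes
\[
\int_\Gamma\lambda(B_u\cap B_v\cap B_x)\,d\rho^{\otimes3}\le\int_\Gamma\omega(x)\,d\rho^{\otimes3}=\int\lambda(R(u,v))\,d\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that $\mu\le\nu$ fails. Comparing densities with respect to $\mu+\nu$, we find $q<1$ and a Borel set of positive $\mu$-measure on whose subsets $\nu\le q\mu$. The measure $\mu$ is concentrated on countably many closed products $A$ of the kind above. So there is a compact set $E$ inside one of them with $\mu(E)>0$ and $\nu|_E\le q\mu|_E$. Put $\lambda=\mu|_E$, and replace $E$ by the support of $\lambda$.

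For small $r$, all pairs in $E^2$ with $D(u,v)\le r$ lie in the given neighbourhood of the diagonal. Take $\pi$ from Lemma~\ref{pack}. For $\pi$-almost every pair, the set $R=R(u,v)$ satisfies
\[
\lambda(R)\le\mu(R)\le\nu(R)\le q\lambda(R)+\nu(R\setminus E).
\]
Every point of $R$ is within distance $r$ of $E$. Integrating against $\pi$ gives
\[
(1-q)\,n^{-3}\lambda(E)\le4L^2\,\nu\{y:0<D(y,E)\le r\}.
\]
The left side is positive and does not depend on $r$. The right side tends to $0$ as $r\downarrow0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{exact}}

The counterexamples are built on trees of balls. The device of placing atoms at points shared by many balls follows \citet{preiss}. From now on $n_m=2^{m+2}$.

\begin{lemma}\label{kernel}
Let $\mathcal C$ be a class of subsets of a separable metric space that is closed under subsets and countable unions and does not contain the whole space. Then there is a nonempty closed set $Z$ such that $O\cap Z\notin\mathcal C$ for every open set $O$ that meets $Z$.
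\end{lemma}

\begin{proof}
By Lindel\"of's theorem, the union $U$ of all open members of $\mathcal C$ belongs to $\mathcal C$. Let $Z$ be its complement. If $O\cap Z\in\mathcal C$, then $O\in\mathcal C$, and so $O\subset U$.
\end{proof}

Given finite alphabets $W_0,W_1,\dots$, a \emph{word} $I$ of length $m$ is an element of $W_0\times\dots\times W_{m-1}$. We write $[I]$ for the set of elements of $\Omega=\prod_mW_m$ that begin with $I$. A \emph{tree of balls} assigns to each word $I$ of length $m$ a closed ball $Q_I$ of radius at most $2^{-m}$. We require that $Q_{Ii}\subset Q_I$, and that the diameter of $Q_{Ii}$ be less than its distance to $Q_{Ij}$ for every $j\ne i$. By completeness, this identifies $\Omega$ with a compact subset of the space.

Two points $u\ne v$ of $\Omega$ \emph{split at $I$ with letters $i\ne j$} if $u\in[Ii]$ and $v\in[Ij]$. In that case
\begin{equation}\label{sep}
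\bar B(u,d(u,v))\text{ contains }Q_{Ii}\text{ and misses every }Q_J\text{ with }[J]\cap[I]=\emptyset.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{exact}]
The ``if'' part follows from Theorem~\ref{main}. Suppose that $\M_1$ and $\M_2$ are not $\sigma$-discordant. By holding the other coordinates fixed, we may assume $K=2$. Let $W_m=\{1,\dots,n_m\}$.

In $\M_1$, take $Z$ from Lemma~\ref{kernel} for the class of $\sigma$-discordant sets. We build a tree of balls centred in $Z$. Given $Q_I$, with $I$ of length $m$, choose a unanimous sequence $p_1,\dots,p_{n_m},y_I$ in the interior of $Q_I$ and in $Z$. Let $Q_{Ii}$ be a small ball about $p_i$. We take these balls so small that the sequence stays unanimous when each $p_i$ is replaced by any point of its ball. Do the same in $\M_2$, except that $Q_{Ii}$ is now the ball about $p_{n_m+1-i}$.

The two trees together embed $\Omega$ in $\M_1\times\M_2$. Let $\mu$ be the image of the uniform product measure. It is nonatomic and gives mass $P_m=(n_0\cdots n_{m-1})^{-1}$ to each word of length $m$. Let $Y_I\in\M_1\times\M_2$ be the pair formed by the two points $y_I$, and put
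\[
\nu=\sum_{m\ge0}\ \sum_{|I|=m}2P_{m+1}\,\delta_{Y_I}.
\]
Its total mass is $\sum_m2/n_m=1$, and $\nu\ne\mu$.

Let $u,v$ split at $I$, of length $m$, with letters $i,j$. Consider a point of $[Il]$ with $l\ne i,j$. It lies in the first factor of $R(u,v)$ only if $l>j$, and in the second only if $l<j$. Together with \eqref{sep}, this shows that $R(u,v)\cap\Omega\subset[Ii]\cup[Ij]$. On the other hand $Y_I\in R(u,v)$, because $y_I$ comes last in both unanimous sequences. Hence $F_\mu(u,v)\le2P_{m+1}\le F_\nu(u,v)$.
\end{proof}

\section{Proof of Theorem~\ref{heis}}

\emph{Step 1: splitting a point.} We adapt the first-order computation by which \citet{koranyi} and \citet{sawyer} disproved the Besicovitch covering property in $\Hb$. If $u^{-1}v=(z,t)$, put $G(u,v)=z(|z|^2-\mathrm it)$. For fixed $\theta$ and $T$, let $v'=v\cdot(se^{\mathrm i\theta},-s^2T)$, with $s>0$. Replacing $v$ by $v'$ changes $|z|^2+\mathrm it$ by $2sze^{-\mathrm i\theta}+O(s^2)$. Therefore
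\begin{equation}\label{deriv}
d(u,v')^4=d(u,v)^4+4s\operatorname{Re}\{G(u,v)e^{-\mathrm i\theta}\}+O(s^2).
\end{equation}
Also $G(v,v')=s^3e^{\mathrm i\theta}(1+\mathrm iT)$ and $G(v',v)=s^3e^{\mathrm i\theta}(-1+\mathrm iT)$.

Call a finite set $S\subset\Hb$ \emph{admissible} if there is $\theta\in[0,1)$ such that $\operatorname{Re}\{G(u,v)e^{-\mathrm i\phi}\}>0$ for all distinct $u,v\in S$ and all $\phi\in[\theta,1]$. Given such $S$ and $\theta$, and a point $v\in S$, choose $\theta'\in(\theta,1)$ and $T>\cot(\theta'-\theta)$. Then
\[
\pm\cos(\phi-\theta)+T\sin(\phi-\theta)>0\qquad\text{for }\phi\in[\theta',1].
\]
This handles the pairs $(v,v')$ and $(v',v)$, and the continuity of $G$ handles the other new pairs. So for all small $s$, the set $S\cup\{v'\}$ is admissible. By \eqref{deriv}, we also have $d(u,v')>d(u,v)$ for every $u\in S\setminus\{v\}$.

\emph{Step 2: the tree.} We build a tree of balls with $W_m=\{1,\dots,n_m\}$, in which the centres $y_I$ of the balls of each level form an admissible set. Start from one point. Given level $m$, treat its words $I$ one after another. Apply Step 1 $n_m$ times at $v=y_I$, always to the set consisting of the centres of level $m$ and all points added so far at this stage. Call the new points $y_{I1},\dots,y_{In_m}$, in order of creation, and keep them in the interior of $Q_I$.

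If each $s$ is small enough, the following property is preserved. Whenever $x$ precedes $x'$ in one of the lists $y_{I1},y_{I2},\dots,y_I$,
\begin{equation}\label{outside}
d(u,x)>d(u,x')\quad\text{for every other point $u$ of the current set.}
\end{equation}
To check this, consider adding $v'$ near $v$. For $(x,x')=(v',v)$ it is the conclusion of Step 1. A triple that contains $v'$ but not $v$ inherits \eqref{outside} from the triple with $v$ in place of $v'$. In the remaining new triples $\{u,x'\}=\{v,v'\}$, so the right side of \eqref{outside} is arbitrarily small.

Now choose the balls $Q_{Ii}$ about the new points so small that all inequalities \eqref{outside} persist when these points move within their balls. We also make the diameter of $Q_{Ii}$ less than its distance to $y_I$. The new centres form an admissible set, so the construction continues.

Use this tree in $\M_1$. In $\M_2$ use the same tree, with every letter $i\in W_m$ replaced by $n_m+1-i$. Define $\mu$, $P_m$ and $Y_I$ as in the proof of Theorem~\ref{exact}.

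\emph{Step 3: the joint balls.} Let $u,v$ split at $I$, of length $m$, with letters $i,j$. Let $J$ be a prefix of $v$ of length at least $m$. By \eqref{outside}, $Y_J\in R(u,v)$. Suppose that $[Jl]$ contains neither $u$ nor $v$. Seen from $u$, its ball is farther than $v$ in one of the two coordinates, since they order the letters oppositely. So $R(u,v)$ contains no point of $[Jl]$, and no $Y_{J'}$ with $J'$ extending $Jl$. If $J$ is a proper prefix of $I$, then $Y_J\notin R(u,v)$ by the choice of diameters. Using also \eqref{sep}, we conclude that
\[
R(u,v)\cap\Omega=[Ii]\cup\{v\},
\]
and that $Y_J\in R(u,v)$ exactly when $[J]\subset[Ii]$ or $J$ is a prefix of $v$ of length at least $m$. In particular $F_\mu(u,v)=P_{m+1}$.

\emph{Step 4: the masses.} Let $q_k\in(0,1)$ be the infinite continued fractions that satisfy $1/q_k=n_k-1+q_{k+1}$. For $H_0>0$, put $H_k=q_kH_{k-1}$ and $h_k=H_k-H_{k+1}>0$. Then $h_k=n_kH_k-H_{k-1}$ for $k\ge1$, that is,
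\begin{equation}\label{tele}
\frac{h_k}{P_k}=\frac{H_k}{P_{k+1}}-\frac{H_{k-1}}{P_k}.
\end{equation}
The successive ratios of the sequence $H_k/P_{k+1}$ are $n_kq_k$, and they lie between $1$ and $n_k/(n_k-1)$. So the sequence has a finite positive limit. Choose $H_0$ so that this limit is 1.

Give $Y_J$ the mass $h_{|J|}$. By \eqref{tele}, the points $Y_J$ with $[J]\subset[Ii]$ have total mass
\[
\sum_{k>m}h_kP_{m+1}/P_k=P_{m+1}-H_m.
\]
All the $Y_J$ together have mass $1-n_0H_0+h_0<1$. Put the remaining mass at a point so far away that it lies in no $R(u,v)$ with $u,v\in\Omega$, and call the resulting law $\nu$. By Step 3,
\[
F_\nu(u,v)=P_{m+1}-H_m+\sum_{k\ge m}h_k=P_{m+1}=F_\mu(u,v)
\]
for all distinct $u,v\in\Omega$. \qed

\section{Proof of Theorem~\ref{dist}}

Put $\kappa=1/(1+\varepsilon)$. We first describe two constructions that both parts use.

\emph{The metric.} We build a tree of balls centred in a set $Z$ from Lemma~\ref{kernel}. In the interior of $Q_I$ we shall choose distinct points $p_i\in Z$, $i\in W_m$, and a metric $e_I$ on $W_m$. The metric will have strict triangle inequalities for distinct letters, and will satisfy
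\begin{equation}\label{bilip}
\kappa\,d(p_i,p_j)<e_I(i,j)<d(p_i,p_j)\qquad(i\ne j).
\end{equation}
Take $\eta_m>0$ so small that, for all $I$ of length $m$, these strict inequalities hold with a margin of $4\eta_m$, and different values of $e_I$, including $0$, differ by more than $4\eta_m$. Let $Q_{Ii}\subset Q_I$ be a ball about $p_i$ of radius less than $\min(\eta_m/2,2^{-m-1})$.

Let $t:\Omega\to\mathbb R$ be continuous, with oscillation at most $\eta_m/2$ on every $[I]$ of length $m$. For $x,y$ that split at $I$ with letters $i,j$, set
\[
d'(x,y)=e_I(i,j)+\varphi(x,y),
\]
where $\varphi(x,y)$ is one of the expressions
\[
0,\qquad-|t(x)-t(y)|,\qquad\pm\{t(x)+t(y)-2\min\nolimits_{[I]}t\}.
\]
The choice of expression depends only on $I$ and $\{i,j\}$. Since $|\varphi|\le\eta_m$, the margins give $\kappa d\le d'\le d$ and $d'(x,y)>\eta_m$. They also give the triangle inequality for three points with three different letters after $I$.

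Suppose instead that $y,z\in[Ij]$ split at a word of length $m'>m$, and that $x\in[Ii]$. Then
\[
|d'(x,y)-d'(x,z)|\le|t(y)-t(z)|\le\eta_{m'}<d'(y,z),\qquad d'(y,z)<\eta_m<d'(x,y).
\]
So $d'$ is a metric on $\Omega$. The last inequality also shows that \eqref{sep} holds for $d'$ within $\Omega$. Because $\kappa d\le d'\le d$ on $\Omega$, the formula
\[
\min\Bigl\{d(x,y),\ \inf_{a,b\in\Omega}\,[d(x,a)+d'(a,b)+d(b,y)]\Bigr\}
\]
extends $d'$ to an $\varepsilon$-distortion of $d$ on the whole space.

\emph{The measures.} We shall choose nonzero signed weights $w_m$ on $W_m$ such that $w_0$ has sum $0$, every later $w_m$ has sum $1$, and $\prod_m\|w_m\|_1<\infty$. The products $\prod_{k<m}w_k(i_k)$, $m\ge1$, are then consistent and of bounded total variation. They define a nonzero signed measure $\tau$ on $\Omega$ of total mass $0$. Moreover $|\tau|$ is at most a constant times the product probability $\bigotimes_m(|w_m|/\|w_m\|_1)$. After embedding $\Omega$ in the product space, let $\mu$ and $\nu$ be the normalized positive and negative parts of $\tau$. It suffices to show that $\tau(R(u,v))=0$ for all $u,v\in\Omega$. In both parts $\tau$ has no atoms, which settles the case $u=v$.

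\begin{proof}[Proof of (a)]
We use the graphs of \citet{davies}. For $m\ge1$ and $n=n_m$, the graph $V_m$ has $n$ mutually adjacent central vertices, each carrying $n$ pendant vertices. Central vertices have weight $-1/(n^2-n)$ and pendant vertices have weight $1/(n^2-n)$. The weights have sum $1$, and their absolute values have sum $(n+1)/(n-1)$. Let $V_0$ be one edge with weights $\pm1$. In each graph, every closed neighbourhood of a vertex has weight $0$. Put $W_m=V_m\times\{0,1\}$, and divide the weight of each vertex equally between its two letters. Thus $\tau$ is the product of a signed measure on vertex sequences and the fair coin measure on bit sequences.

Take $Z$ for the class of $\sigma$-doubling sets. A nonempty relatively open subset of $Z$ is not doubling. So it contains arbitrarily large sets whose distances all lie in some interval $(r,4r]$. By Ramsey's theorem, it contains $|W_m|$ points whose distances all lie in some interval $[s,\kappa^{-1/2}s]$. Choose $\kappa^{1/2}s<s'<s''<s$ with $s''<2s'$. For distinct letters, let $e_I=s'$ and $\varphi=0$ if their vertices are equal or adjacent. Otherwise let $e_I=s''$ and $\varphi(x,y)=-|t(x)-t(y)|$. Then \eqref{bilip} holds.

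Define $t(x)=\sum_mc_mb_m(x)$, where $b_m(x)$ is the $m$th bit of $x$. If the $c_m>0$ decrease quickly, then $t$ has the required oscillation and is an injective function of the bits. Its level sets are therefore $|\tau|$-null. Embed $\Omega$ in $\M_1\times\mathbb R$ by $x\mapsto(x,t(x))$.

Let $u,v$ split at $I$, of length $m$, and put $r=|t(u)-t(v)|$. Then $s'\le d'(u,v)\le s''-r$. A point $x\in\Omega$ can lie in $R(u,v)$ only if $x\in[I]$ and $|t(x)-t(u)|\le r$. Consider such a point. If its $m$th vertex is in the closed neighbourhood of that of $u$, then $d'(u,x)\le s'$, so $x\in R(u,v)$. Otherwise
\[
d'(u,x)=s''-|t(x)-t(u)|>d'(u,v),
\]
unless $|t(x)-t(u)|=r$, which happens only on a null set. So, up to a null set, $R(u,v)$ is the product of a set of bit sequences and a set of vertex sequences. The latter has a fixed prefix of length $m$, followed by a vertex in a closed neighbourhood, and hence has weight $0$. Therefore $\tau(R(u,v))=0$.
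\end{proof}

\begin{proof}[Proof of (b)]
For $m\ge1$ let $W_m=\{0,1,\dots,n_m\}$, with weight $-1/(n_m-1)$ on $0$ and weight $1/(n_m-1)$ on every other letter. Let $W_0=\{0,1\}$, with weights $-1$ and $1$. Thus $\tau([I0]\cup[Ii])=0$ for every word $I$ and every letter $i\ne0$.

In each factor take $Z$ for the class of countable sets. It has no isolated points. Let $y$ be the centre of $Q_I$, and let $n$ be the largest letter of $W_m$. Choose points $p_i\in Z\setminus\{y\}$ whose distances $s_i=d(p_i,y)$ decrease quickly along the order $1,2,\dots,n,0$ in $\M_1$, and along the order $n,n-1,\dots,1,0$ in $\M_2$. If they decrease quickly enough, then $e_I(i,j)=\kappa^{1/2}(s_i+s_j)$, $i\ne j$, satisfies \eqref{bilip}. It has strict triangle inequalities, and it makes the letters unanimous in the stated order.

Let $t(x)=\sum_mc_mx_m$, where the $c_m>0$ decrease so quickly that $t$ is injective and has the oscillation required in both factors. If one of the two letters is $0$, take $\varphi=0$. Otherwise take $\varphi(x,y)=\pm\{t(x)+t(y)-2\min_{[I]}t\}$, with the plus sign in $\M_1$ and the minus sign in $\M_2$. Embed $\Omega$ in $\M_1\times\M_2$ by the two trees.

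Let $u,v$ split at $I$ with letters $i,j$. Then $[Ii]\subset R(u,v)\cap\Omega\subset[I]$. No point of $[Il]$ with $l\notin\{0,i,j\}$ lies in $R(u,v)$, because it is farther from $u$ than $v$ in at least one coordinate. If $i=0$ or $j=0$, then all of $[Ij]$ is tied with $v$ in both coordinates, so
\[
R(u,v)\cap\Omega=[Ii]\cup[Ij].
\]
If $i,j\ne0$, then $[I0]\subset R(u,v)$. A point $x\in[Ij]$ lies in $R(u,v)$ only if both $t(x)\le t(v)$ and $t(x)\ge t(v)$, so
\[
R(u,v)\cap\Omega=[I0]\cup[Ii]\cup\{v\}.
\]
In each case $\tau(R(u,v))=0$.
\end{proof}

\end{document}
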